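# Size-Independent Regions of Attraction in Oscillator Networks and Power Grids of Subexponential Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synchronous state is useful only if the network returns to it after a disturbance. Dörfler, Chertkov, and Bullo conjectured that its region of attraction is governed by the gap in their synchronization condition. We prove a quantitative form of this conjecture for lossless networks of first- and second-order phase oscillators. We assume that the dampings and nonzero inertias are bounded above and below, the weighted degrees are bounded, and balls in the graph grow subexponentially. An equilibrium with line angles at most $\gamma<\pi/2$ then attracts, up to rotation, every state whose phases and frequencies deviate from it by at most $c\cos\gamma$ at each node. The constant $c$ depends on the assumed bounds but not on the number of nodes or on the weakest line, and no overdamping is required. On acyclic networks of this class, the radius of attraction has exactly the order of the square root of the gap. The growth hypothesis is optimal: for every exponential rate and every $\gamma\in(0,\pi/2)$, there are trees of degree at most three, with at most that growth and uniformly bounded parameters, whose radii of attraction tend to zero.

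---

A large power grid is disturbed in many places at once. Its generators are weakly damped, so disturbances travel as waves and can add up far from where they began. This article asks whether the disturbance that each node can tolerate must shrink as the network grows.

We use the coupled oscillator model of [1], which includes the structure-preserving power network model [2]. Consider a finite, connected, undirected graph with nodes $\mathcal V=\mathcal V_1\cup\mathcal V_2$, edges $\mathcal E$, weights $a_{ij}>0$, and Laplacian $L$. The phases obey

$$M_i\ddot\theta_i+D_i\dot\theta_i=\omega_i-\sum_j a_{ij}\sin(\theta_i-\theta_j).\tag{1}$$

Here $D_i>0$, with $M_i>0$ at the generators $\mathcal V_1$ and $M_i=0$ at the loads $\mathcal V_2$. We work in the rotating frame where $\sum_i\omega_i=0$. An equilibrium $\theta^*$ is *$\gamma$-cohesive* if adjacent phases are at distance at most $\gamma<\pi/2$ on the circle. Its rigid rotations form the synchronization manifold $[\theta^*]$.

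## Review of Attraction Estimates in Oscillator Networks

Dörfler, Chertkov, and Bullo [1] proposed the test $\|L^\dagger\omega\|_{\mathcal E,\infty}\le\sin\gamma$ for the existence of a $\gamma$-cohesive equilibrium, where $\|x\|_{\mathcal E,\infty}=\max_{\{i,j\}\in\mathcal E}|x_i-x_j|$. They proved it for acyclic and several other networks and gave counterexamples on cycles. Rigorous existence tests for general graphs appear in [3–5]. In its conclusions, [1] leaves the region of attraction open and conjectures that it depends on the gap in the test.

Direct methods estimate this region by sublevel sets of an energy or Lyapunov function [5–8]. A frequency error $\delta$ at every generator carries energy of order $|\mathcal V_1|\delta^2$, whereas turning one node through a full circle costs bounded energy. Energy sublevel sets therefore certify at most $\delta=O(|\mathcal V_1|^{-1/2})$.

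Nodewise arguments avoid this loss, but they need strong damping. First-order networks obey a maximum principle near a cohesive equilibrium. Related arguments extend to small inertia [9] and to overdamped units [10]. Local damping conditions also certify small-signal stability [11] and the attenuation of propagating disturbances [12].

For infinite first-order networks, Bramburger [13] used random walks to prove stability against localized perturbations. Stability against bounded, non-localized perturbations is known for wave trains in reaction-diffusion equations [14]. We know of no earlier size-independent estimate for (1) on irregular graphs at arbitrary ratios of inertia to damping.

## Novel Attraction Condition

Fix a number $\Lambda\ge1$ and a function $V\geq 1$ with $r^{-1}\log V(r)\to0$ as $r\to\infty$. We make two assumptions.

**(A1) Bounded parameters:** all $D_i$ and all nonzero $M_i$ lie in $[\Lambda^{-1},\Lambda]$, and $\sum_ja_{ij}\le\Lambda$ for every $i$.

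**(A2) Subexponential growth:** at most $V(r)$ nodes lie within $r$ hops of any node.

With phases lifted to the real line, the size of an initial disturbance is

$$\delta=\max\Big\{\max_{i\in\mathcal V}|\theta_i(0)-\theta_i^*|,\ \max_{i\in\mathcal V_1}|\dot\theta_i(0)|\Big\}.$$

The *radius of attraction* $\rho$ is the supremum of all $r$ such that every solution with $\delta\le r$ converges to $[\theta^*]$ on the torus.

> **Theorem 1 (Attraction condition).** There are $c,C>0$, depending only on $\Lambda$ and $V$, with the following property. Let (1) satisfy (A1) and (A2), and let $\theta^*$ be a $\gamma$-cohesive equilibrium. If $\delta\le c\cos\gamma$, then the solution converges to a rigid rotation of $\theta^*$, all line angles stay below $\pi/2$, and for all $t\ge0$
> $$\|\theta(t)-\theta^*\|_\infty\le C\delta,\qquad \|\dot\theta(t)\|_\infty\le C\delta\,(1+t)^{-1/2}.$$

**Gap interpretation:** Whenever the test of [1] is passed and its prediction is correct, Theorem 1 gives $\rho\ge c\,(1-\|L^\dagger\omega\|_{\mathcal E,\infty}^2)^{1/2}$. Any other certificate for $\gamma$ can be used in the same way.

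**Complex network perspective:** Assumption (A2) holds for every network in Euclidean space of fixed dimension whose nodes are uniformly separated and whose lines have bounded length. The theorem needs neither regularity of the graph nor a lower bound on its algebraic connectivity.

**Random walk perspective:** Inertia destroys the maximum principle. We recover it by averaging the solution in time against a Gaussian of variance $v$. Acceleration then becomes a first derivative in $v$, so along a random walk on the graph, inertia uses up variance at a bounded rate. The walk restores variance, because its position does not reveal how long it has been running. Under (A2), the gain exceeds the loss for any bounded inertia.

## Analytical Results on Sharpness

The dependence on the gap cannot be improved.

> **Corollary 1 (Acyclic networks).** For an acyclic network satisfying (A1), (A2), and $\|L^\dagger\omega\|_{\mathcal E,\infty}<1$, the cohesive equilibrium satisfies
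> $$c\sqrt{1-\|L^\dagger\omega\|_{\mathcal E,\infty}^2}\ \le\ \rho\ \le\ \frac\pi2\sqrt{1-\|L^\dagger\omega\|_{\mathcal E,\infty}^2}.$$

No exponential growth bound can replace (A2), even on trees, where the test of [1] is exact.

> **Theorem 2 (Exponential growth).** Let $\mu>0$ and $\gamma\in(0,\pi/2)$. There are constants $\Lambda$ and $C_\mu$ such that, for every $\varepsilon>0$, some tree network of maximum degree three has the following properties. It satisfies (A1), its weights are at least $\Lambda^{-1}$, its balls of radius $r$ have at most $C_\mu e^{\mu r}$ nodes, $\|L^\dagger\omega\|_{\mathcal E,\infty}=\sin\gamma$, and $\rho\le\varepsilon$.

Complete proofs are given in the Supplementary Information.

## Applications in Power Networks

Suppose that a grid satisfying (A1) and (A2) rests at a $\gamma$-cohesive equilibrium. Open an arbitrary set of lines for a time $t_c\le1$, and then reclose them. During the outage, each node feels an additional force of at most $\Lambda$. Gronwall's inequality gives $\delta\le Ct_c$ at reclosure.

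By Theorem 1, the grid resynchronizes whenever $t_c\le c'\cos\gamma$, where $c'$ depends only on $\Lambda$ and $V$. Thus the critical clearing time has a lower bound independent of the size of the grid and of the number of simultaneous outages.

## Discussion and Conclusions

For networks with bounded parameters and subexponential growth, a static angle margin guarantees a proportional dynamic margin. Theorem 2 shows that the conjecture of [1], read as a size-independent bound on $\rho$, fails without a geometric hypothesis. It does not say that every family of exponential growth fails.

Our constants are not optimized and are not meant as operating limits. Line losses and voltage dynamics are outside the model.

---

# Supplementary Information

## 1. Introduction

Section 2 develops estimates for the linearized network. Section 3 proves Theorem 1, and Section 4 proves Corollary 1 and Theorem 2.

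Several tools come from elsewhere. Lemma 1 is a form of the thermodynamic uncertainty relation [15], combined with the van Trees inequality [16]. Lemma 3 uses Lindeberg's moment-matching idea, and Lemma 5 uses the Combes–Thomas conjugation [17]. Controlling a quadratic term by a space-time integral of squared gradients follows Koch and Tataru [18]. The ring oscillation in Section 4 is analogous to the Hopf bifurcation in car-following models [19].

### Preliminaries and Notation

*Constants:* In Sections 2 and 3, $c$ and $C$ denote positive constants that depend only on $\Lambda$ and $V$ and may change from line to line. We fix $K=256\Lambda^2$ and $\eta=1/100$.

*Signals:* A signal is a smooth function $f:\mathbb R\to\mathbb R^{\mathcal V}$ that is bounded together with each of its derivatives. Products and inequalities are understood nodewise. We write $\langle t\rangle=1+|t|$ and

$$\|f\|_\alpha=\sup_t\,\langle t\rangle^\alpha\|f(t)\|_\infty,\qquad 0\le\alpha\le1 .$$

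We often use $\langle t\rangle\le\langle t-s\rangle\langle s\rangle$. Matrix norms are induced by $\|\cdot\|_\infty$ unless stated otherwise. The centered Gaussian density of variance $v$ is $g_v$, and $d$ is the hop distance.

*Linearized networks:* Symmetric weights $c_{ij}$ are *admissible* if $0<c_{ij}\le a_{ij}$ on $\mathcal E$ and $c_{ij}=0$ elsewhere. Put $q_{ij}=c_{ij}/D_i$, $m_i=M_i/D_i$, and

$$(A\phi)_i=\sum_jq_{ij}(\phi_i-\phi_j),\qquad \Gamma(\phi)_i=\sum_jq_{ij}(\phi_i-\phi_j)^2,\qquad \mathcal L=m\partial_t^2+\partial_t+A .$$

Then $m_i\le\Lambda^2$, $\sum_jq_{ij}\le\Lambda^2$, and $(A\phi)^2\le\Lambda^2\Gamma(\phi)$. Direct expansion gives

$$\mathcal L(f^2)=2f\mathcal Lf+2m\dot f^2-\Gamma(f).\tag{2}$$

Let $X$ be the continuous-time random walk with jump rates $q_{ij}$, and let $\mathbb E_x$ denote expectation when $X_0=x$.

## 2. Mathematical Analysis of the Linearized Network

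Throughout this section, (A1) and (A2) hold. All estimates are uniform over admissible weights.

### The Random Walk as a Clock

**Lemma 1 (Uncertainty of elapsed time).** There are a constant $T\ge1$ and a random time $\tau\in[T/2,T]$, independent of $X$, such that for every node $x$

$$\mathbb E_x\operatorname{Var}_x(\tau\mid X_\tau)\ge KT .$$

**Proof.** For $t>0$, let $p_i(t)>0$ be the probability that $X_t=i$. Define

$$\ell_i=\dot p_i/p_i,\qquad \nu_{ij}=p_iq_{ij},\qquad \mathcal I=\sum_ip_i\ell_i^2,\qquad H=-\sum_ip_i\log(p_i/D_i).$$

We have $\dot p_j=\sum_i(\nu_{ij}-\nu_{ji})$ and $\ddot p_j=\sum_i(\nu_{ij}\ell_i-\nu_{ji}\ell_j)$. Summing over undirected edges and using $D_iq_{ij}=D_jq_{ji}$, we obtain

$$\begin{aligned}\dot H&=\sum_{\mathcal E}(\nu_{ij}-\nu_{ji})\log(\nu_{ij}/\nu_{ji}),\\ \mathcal I&=\sum_{\mathcal E}(\nu_{ij}-\nu_{ji})(\ell_j-\ell_i),\\ -\dot{\mathcal I}&=\sum_{\mathcal E}(\nu_{ij}+\nu_{ji})(\ell_j-\ell_i)^2 .\end{aligned}$$

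The Cauchy–Schwarz inequality and $(a-b)^2/(a+b)\le(a-b)\log(a/b)$ give $\mathcal I^2\le-\dot H\dot{\mathcal I}$. Hence $(1/\mathcal I)'\ge1/\dot H$ as long as $\mathcal I>0$. Integrating and applying Cauchy–Schwarz again yields

$$t^2\mathcal I(t)\le H(t)-H(0).$$

For any $\mu>0$, Gibbs' inequality and $\mathbb E_xd(x,X_t)\le\Lambda^2t$ give

$$H(t)-H(0)\le2\log\Lambda+\mu\Lambda^2t+\log\sum_{r\ge0}V(r)e^{-\mu r}.$$

The series converges for every $\mu>0$. Therefore $t\mathcal I(t)\to0$, at a rate depending only on $\Lambda$ and $V$.

Give $\tau$ the density $\varrho(s)=(4/T)\sin^2(2\pi s/T)$ on $[T/2,T]$. For any function $\psi$ on the nodes, integration by parts gives

$$\sum_i\int(\psi_i-s)\,\partial_s(\varrho p_i)\,ds=1.$$

Since $\sum_i\dot p_i=0$ and $\mathcal I$ is nonincreasing, Cauchy–Schwarz implies

$$\mathbb E_x(\psi(X_\tau)-\tau)^2\ \ge\ \big(16\pi^2T^{-2}+\mathcal I(T/2)\big)^{-1}.$$

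The right-hand side exceeds $KT$ for large $T$. ∎

Fix this $T$ and $\tau$, and define $(Q\phi)_x=\mathbb E_x\int_0^\tau\phi(X_r)\,dr$.

**Lemma 2 (Net force and line stress).** Every $\phi\in\mathbb R^{\mathcal V}$ satisfies

$$Q\big((A\phi)^2\big)\le\frac4K\,Q\Gamma(\phi)+C\,Q\Gamma(A\phi).$$

**Proof.** For any $\psi$, the process $\psi(X_r)-\psi_x+\int_0^rA\psi(X_s)\,ds$ is a martingale. Its second moment at time $\tau$ is $(Q\Gamma(\psi))_x$.

Take $\psi=A\phi$ and put $Y=\sup_{r\le\tau}|\psi(X_r)-\psi_x|$. Doob's inequality and $(A\psi)^2\le\Lambda^2\Gamma(\psi)$ give $\mathbb E_xY^2\le C(Q\Gamma(\psi))_x$.

The martingale associated with $\phi$ differs at time $\tau$ from $\phi(X_\tau)-\phi_x+\psi_x\tau$ by at most $TY$. Conditioning on $X_\tau$ and using Lemma 1, we get

$$KT\psi_x^2\le\mathbb E_x\big(\phi(X_\tau)-\phi_x+\psi_x\tau\big)^2\le2(Q\Gamma(\phi))_x+2T^2\mathbb E_xY^2 .$$

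The claim follows from $(Q\psi^2)_x\le2T\psi_x^2+2T\,\mathbb E_xY^2$. ∎

### A Positive Representation in the Presence of Inertia

For bounded $f$, put $U_f(i,t,v)=(g_v*f_i)(t)$. Since $\partial_t^2U_f=2\partial_vU_f$, every signal satisfies the first-order equation

$$(\partial_t+2m\partial_v+A)U_f=U_{\mathcal Lf}.$$

Let $J_r=2\int_0^rm(X_s)\,ds$. For $v>2\Lambda^2T$, Dynkin's formula gives

$$U_f(x,t,v)=\mathbb E_xU_f(X_\tau,t-\tau,v-J_\tau)+\mathbb E_x\int_0^\tau U_{\mathcal Lf}(X_r,t-r,v-J_r)\,dr.\tag{3}$$

Define

$$\sigma(x,y)=\mathbb E_x[\tau\mid X_\tau=y],\qquad \Delta(x,y)=\operatorname{Var}_x(\tau\mid X_\tau=y)-\mathbb E_x[J_\tau\mid X_\tau=y].$$

Then $T/2\le\sigma\le T$ and $|\Delta|\le C$. By Lemma 1,

$$\mathbb E_x\Delta(x,X_\tau)\ge(K-2\Lambda^2)T\ge2.\tag{4}$$

Fix a node $x$, a time $t$, and an integer $N\ge1$. Let $(Y_l)$ be the Markov chain started at $x$ whose steps have the law of $X_\tau$. Starting from $t_0=t$ and a large constant $v_0$, set

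$$t_{l+1}=t_l-\sigma(Y_l,Y_{l+1}),\qquad v_{l+1}=\max\{v_l+\Delta(Y_l,Y_{l+1}),\ v_0+l+1\}.$$

In particular, $v_0+l\le v_l\le v_0+Cl$. Define the positive linear functionals

$$\begin{aligned}\mathcal TF&=\mathbb E\,U_F(Y_N,t_N,v_N),\\ \mathcal GF&=\sum_{l<N}\mathbb E\,\mathbb E_{Y_l}\int_0^\tau U_F(X_r,t_l-r,v_l-J_r)\,dr,\\ \mathcal G^0F&=\sum_{l<N}\mathbb E\,U_{QF}(Y_l,t_l,v_l).\end{aligned}$$

They satisfy $\mathcal T1=1$ and $\mathcal G1=\mathcal G^01\le NT$.

**Lemma 3 (Positive representation).** The constant $v_0$ can be chosen so that the following statements hold uniformly in $x$, $t$, and $N$.

1) **Representation:** every signal satisfies $\big|(g_{v_0}*f_x)(t)-\mathcal Tf-\mathcal G\mathcal Lf\big|\le\eta\|f\|_0$.

2) **Comparison:** for bounded $F\ge0$, we have $\mathcal GF\le2\mathcal G^0F+C\|F\|_0$ and $\mathcal G^0F\le2\mathcal GF+C\|F\|_0$.

3) **Occupation:** $\mathcal G\mathbf 1_I+\mathcal G^0\mathbf 1_I\le C$ for every time interval $I$ of unit length.

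**Proof.** *Statement 1).* In this part, constants do not depend on $v_0$. For derivatives of bounded order, $|\partial_t^j\partial_v^kU_f|\le Cv^{-j/2-k}\|f\|_0$. Write $\sigma=\sigma(x,y)$ and $\Delta=\Delta(x,y)$. For large $v$, Taylor expansion at $(y,t-\sigma,v)$ shows that both

$$\mathbb E_x[U_f(y,t-\tau,v-J_\tau)\mid X_\tau=y]\quad\text{and}\quad U_f(y,t-\sigma,v+\Delta)$$

equal $U_f+\Delta\,\partial_vU_f+O(v^{-3/2}\|f\|_0)$. For the first expression, the term linear in $\tau-\sigma$ has mean zero, and $\frac12\partial_t^2U_f=\partial_vU_f$.

The maximum defining $v_{l+1}$ differs from its first argument only if $\sum_{j\le l}\Delta(Y_j,Y_{j+1})<l+1$. By (4) and Azuma's inequality, this event has probability at most $e^{-cl}$. When it occurs, the variance is altered by at most $C$, and so $U_f$ is altered by at most $C\|f\|_0/v_0$.

Iterating (3) thus gives the stated representation with error at most

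$$C\|f\|_0\sum_{l\ge0}\big((v_0+l)^{-3/2}+v_0^{-1}e^{-cl}\big)\le Cv_0^{-1/2}\|f\|_0 .$$

This is at most $\eta\|f\|_0$ for large $v_0$.

*Statement 2).* For $0\le r\le T$, $0\le J\le2\Lambda^2T$, and large $v$,

$$\Big|\log\frac{g_{v-J}(s-r)}{g_v(s)}\Big|\le C\Big(\frac{1+|s|}v+\frac{s^2}{v^2}\Big).$$

Enlarge $v_0$ so that the ratio lies in $[1/2,2]$ whenever $v\ge v_0$ and $|s|\le cv$, and fix $v_0$ from now on. Both densities have mass at most $Ce^{-cv}$ outside this range of $s$. These masses are summable over $l$ because $v_l\ge l$.

*Statement 3).* Fix a realization of $(Y_l)$ and a time $s$, and let $l_*$ minimize $|t_l-s|$. Consecutive values of $t_l$ decrease by at least $T/2$, and $v_l$ is comparable to $1+l$. Hence

$$\sum_lg_{v_l}(t_l-s)\le C\sum_l(1+l)^{-1/2}e^{-c(l-l_*)^2/(1+l)}\le C .$$

This bounds $\mathcal G^0\mathbf 1_I$, and statement 2) then bounds $\mathcal G\mathbf 1_I$. ∎

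For a signal $f$, define

$$[f]^2=\|f\|_0^2+\|\dot f\|_0^2+\|\ddot f\|_0^2+\sum_{l\in\mathbb Z}\ \sup_{l\le s\le l+1}\|\partial_t^{13}f(s)\|_\infty^2 .$$

**Lemma 4 (Accumulated line stress).** Uniformly in $x$, $t$, and $N$,

$$\mathcal G\Gamma(f)\le C\Big(\mathcal G|f\mathcal Lf|+\mathcal G\big((\mathcal Lf)^2\big)+[f]^2\Big).$$

**Proof.** Apply statement 1) of Lemma 3 to $f^2$ and use (2). This gives

$$\mathcal G\Gamma(f)\le2\mathcal G|f\mathcal Lf|+2\Lambda^2\mathcal G(\dot f^2)+3\|f\|_0^2.\tag{5}$$

Since $\dot f=\mathcal Lf-m\ddot f-Af$, Lemma 2 yields

$$\mathcal G^0(\dot f^2)\le3\mathcal G^0\big((\mathcal Lf)^2\big)+3\Lambda^4\mathcal G^0(\ddot f^2)+\frac{12}K\mathcal G^0\Gamma(f)+C\mathcal G^0\Gamma(\dot f).\tag{6}$$

For a scalar signal $h$, an integer $k\ge1$, and $v\ge2k/\epsilon$, we have

$$\int g_v\dot h^2\le\epsilon\int g_vh^2+(2/\epsilon)^{k-1}\int g_v(\partial_t^kh)^2.\tag{7}$$

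Indeed, if $h_n$ are the orthonormal Hermite coefficients of $h$, then

$$\int g_v(\partial_t^kh)^2=\sum_nh_n^2\,\frac{n(n-1)\cdots(n-k+1)}{v^k}.$$

Treating $n\le\epsilon v$ and $n>\epsilon v$ separately gives (7).

Apply (7) to each Gaussian in $\mathcal G^0$, first with $h=\dot f_i$ and $k=12$, then with $h=f_i-f_j$ and $k=13$. The terms with $l<26/\epsilon$ are bounded by supremum norms instead. The thirteenth derivatives are bounded by statement 3) of Lemma 3. We obtain

$$\mathcal G^0(\ddot f^2)\le\epsilon\,\mathcal G^0(\dot f^2)+C_\epsilon[f]^2,\qquad \mathcal G^0\Gamma(\dot f)\le\epsilon\,\mathcal G^0\Gamma(f)+C_\epsilon[f]^2 .$$

For a sufficiently small constant $\epsilon$, inequality (6) becomes

$$\mathcal G^0(\dot f^2)\le\frac{16}K\mathcal G^0\Gamma(f)+C\mathcal G^0\big((\mathcal Lf)^2\big)+C[f]^2 .$$

Use statement 2) of Lemma 3 on both sides and substitute into (5). The resulting coefficient of $\mathcal G\Gamma(f)$ on the right is $128\Lambda^2/K=1/2$, so this term can be absorbed. ∎

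### Fast Oscillations

Fix an even Schwartz function $\varphi$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\varphi_\xi(t)=\xi\varphi(\xi t)$.

**Lemma 5 (Frequency splitting).** The following statements hold for all signals $f$.

1) For $0<\xi\le1$, there is a matrix kernel $k_\xi$, independent of $f$, such that

$$f=\varphi_\xi*f+k_\xi*\mathcal Lf,\qquad \int\langle s\rangle^3\|k_\xi(s)\|\,ds\le C\xi^{-12}.$$

2) For $\alpha\in\{0,1/2\}$, we have $\|f-g_{v_0}*f\|_\alpha\le\eta\|f\|_\alpha+C\|\mathcal Lf\|_\alpha$.

**Proof.** For real $\zeta\ne0$, let $R(\zeta)=(A-m\zeta^2+\mathrm i\zeta)^{-1}$. The matrix $A-m\zeta^2$ is self-adjoint in $\ell^2(D)$, so $R(\zeta)$ exists and has norm at most $1/|\zeta|$ in that space. We first show

$$\|R(\zeta)\|\le C(|\zeta|^{-1}+|\zeta|^{-2}).\tag{8}$$

Suppose $|\zeta|\le v_0^{-1/2}$. Statement 1) of Lemma 3 extends to complex signals by rotating and taking real parts. Apply it to $f=e^{\mathrm i\zeta t}\phi$ with $N=\lceil4\zeta^{-2}\rceil$. We get

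$$(e^{-1/2}-e^{-2}-\eta)\|\phi\|_\infty\le NT\,\|R(\zeta)^{-1}\phi\|_\infty,$$

which proves (8) in this range.

Suppose $|\zeta|\ge v_0^{-1/2}$. By Schur's test, conjugation by $e^{-\mu d(x,\cdot)}$ changes $A$ by an operator of $\ell^2(D)$-norm at most $\Lambda^2(e^\mu-1)$. Fix $\mu>0$ so that this is at most $v_0^{-1/2}/2$. The conjugated resolvent then has norm at most $2/|\zeta|$. By (A2),

$$|(R(\zeta)\phi)_x|\le\frac C{|\zeta|}\Big(\sum_ie^{-2\mu d(x,i)}|\phi_i|^2\Big)^{1/2}\le\frac C{|\zeta|}\|\phi\|_\infty .$$

This completes the proof of (8).

*Statement 1).* We have $R'=R(2m\zeta-\mathrm i)R$. Moreover, $m\zeta^2R=(A+\mathrm i\zeta)R-\mathrm{Id}$ is bounded for $|\zeta|\ge1$. Hence, for $j\le5$,

$$\|R^{(j)}(\zeta)\|\le C|\zeta|^{-2-2j}\quad(|\zeta|\le1),\qquad \|R^{(j)}(\zeta)\|\le C|\zeta|^{-1-j}\quad(|\zeta|\ge1).$$

Let $k_\xi$ have Fourier transform $(1-\hat\varphi(\zeta/\xi))R(\zeta)$. Split this symbol smoothly into a part supported in $|\zeta|\le4$ and dyadic parts with $|\zeta|\asymp2^l$, $l\ge1$. After five integrations by parts, the corresponding kernels are bounded by $C\xi^{-12}\langle s\rangle^{-5}$ and $C\langle2^ls\rangle^{-5}$. Summation gives the integral bound. The identity follows by taking Fourier transforms.

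*Statement 2).* By statement 1),

$$f-g_{v_0}*f=(\varphi_\xi-g_{v_0}*\varphi_\xi)*f+(k_\xi-g_{v_0}*k_\xi)*\mathcal Lf .$$

Also $\int\langle s\rangle^{1/2}|\varphi_\xi-g_{v_0}*\varphi_\xi|\le C\int\langle s\rangle^{1/2}|\varphi_\xi'|\le C\xi^{1/2}$. Choose $\xi$ to be a small constant. ∎

## 3. Mathematical Analysis of the Region of Attraction

Put $\kappa=\cos\gamma$, $w=\theta-\theta^*$, and $\theta^*_{ij}=\theta_i^*-\theta_j^*$. Equation (1) reads $m\ddot w+\dot w+\Phi(w)=0$, where

$$\Phi_i(w)=D_i^{-1}\sum_ja_{ij}\big[\sin(\theta^*_{ij}+w_i-w_j)-\sin\theta^*_{ij}\big].$$

We use the admissible weights $c_{ij}=a_{ij}\cos\theta^*_{ij}\ge\kappa a_{ij}$.

Let the initial disturbance have size at most $\delta\le1$. By (A1) and Gronwall's inequality, $w$ and its derivatives up to any fixed order are $O(\delta)$ on $[0,1]$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. Set $u=\chi w$, extended by zero to negative times. Then

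$$m\ddot u+\dot u+\Phi(u)=e,\tag{9}$$

where $e$ is supported in $[0,1]$ and is $O(\delta)$ together with its derivatives up to any fixed order. Taylor's theorem and Cauchy–Schwarz give

$$|\mathcal Lu|\le\kappa^{-1}\Gamma(u)+C\delta\mathbf 1_{[0,1]},\qquad |\mathcal L\dot u|\le\kappa^{-1}\sqrt{\Gamma(u)\Gamma(\dot u)}+C\delta\mathbf 1_{[0,1]}.\tag{10}$$

Write $S=\|u\|_0$, $Z=\|\dot u\|_{1/2}$, and $B=\delta+S+Z$.

**Lemma 6 (A priori estimate).** There are $\epsilon_0>0$ and $C_0\ge1$, depending only on $\Lambda$ and $V$, with the following property. Suppose that $(w,\dot w)$ converges exponentially, at any rate, to a point of $\mathbb R\mathbf 1\times\{0\}$, and that $B\le\epsilon_0\kappa$. Then $B\le C_0\delta$.

**Proof.** We decrease $\epsilon_0<1/4$ finitely many times.

*Step 1: higher derivatives.* Put $\alpha_j=\frac12+\frac{j-1}{26}$, so that $\alpha_{14}=1$. The numbers $Z_j=\|\partial_t^ju\|_{\alpha_j}$ are finite by exponential convergence. We claim that

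$$Z_j\le CB\qquad(1\le j\le14).\tag{11}$$

The case $j=1$ is immediate. Let $j\ge2$, and assume (11) for smaller indices.

Fix a time $t$. The weights $a_{ik}\cos(\theta^*_{ik}+u_i(t)-u_k(t))$ are admissible because $2S<\kappa$. Let $\mathcal L_t$ be the operator with these frozen weights. Differentiating (9) $j$ times expresses $(\mathcal L_t\partial_t^ju)(t-s)$ as a sum of three kinds of terms.

- The term $[\Phi'(u(t))-\Phi'(u(t-s))]\,\partial_t^ju(t-s)$ has norm at most $CZZ_j\langle s\rangle^3\langle t\rangle^{-1/2-\alpha_j}$.
- The other terms from $\Phi$ are bounded multilinear expressions in at least two derivatives of $u$, whose orders are positive and sum to $j$. Their decay exponents sum to at least $\frac12+\alpha_{j-1}$.
- The term $\partial_t^je(t-s)$ is $O(\delta)$ and vanishes unless $0\le t-s\le1$.

Consequently,

$$\|(\mathcal L_t\partial_t^ju)(t-s)\|_\infty\le CB(1+Z_j)\langle s\rangle^3\langle t\rangle^{-1/2-\alpha_{j-1}}.$$

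Apply statement 1) of Lemma 5 to $\partial_t^ju$, with the operator $\mathcal L_t$ and $\xi=\langle t\rangle^{-1/26}$. Since $\frac{12}{26}-\frac12=-\frac1{26}$, the term containing $k_\xi$ is at most $CB(1+Z_j)\langle t\rangle^{-\alpha_j}$ at time $t$.

The other term is $\varphi_\xi'*\partial_t^{j-1}u$. The function $|\varphi_\xi'|$ has integral at most $C\xi$, and its integral over $|s|\ge\langle t\rangle/2$ is at most $C\xi\langle t\rangle^{-1}$. So this term is at most $CZ_{j-1}\langle t\rangle^{-\alpha_j}$.

Taking the supremum over $t$ gives $Z_j\le CB+CBZ_j$. This proves (11) for small $\epsilon_0$.

*Step 2: phases.* By (11), $[u]\le CB$. By (10) and $\Gamma(u)\le CS^2$,

$$|u\mathcal Lu|+(\mathcal Lu)^2\le C\epsilon_0\Gamma(u)+CB^2\mathbf 1_{[0,1]}.$$

Lemma 4 and statement 3) of Lemma 3 now give, uniformly in $x$, $t$, and $N$,

$$\mathcal G\Gamma(u)\le CB^2.\tag{12}$$

As $N\to\infty$, we have $\mathcal Tu\to0$. Indeed, $u$ vanishes at negative times, $t_N\le t-NT/2$, and $v_N\le v_0+CN$. Lemma 3, (10), and (12) therefore give $\|g_{v_0}*u\|_0\le\eta S+C\delta+CB^2/\kappa$. Combining this with statement 2) of Lemma 5 yields

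$$S\le C\delta+CB^2/\kappa.\tag{13}$$

*Step 3: frequencies.* Let $t\ge\bar t$, where $\bar t$ is a large constant. Put

$$f(s)=\chi(s-t/4)\,\dot u(s),\qquad I=[t/4,t/4+1],\qquad N=\lfloor t/(2T)\rfloor .$$

Then $\|f\|_0\le2Z\langle t\rangle^{-1/2}$. Since $\alpha_{14}=1$, estimate (11) gives $[f]\le CB\langle t\rangle^{-1/2}$. By (10) and (11),

$$|\mathcal Lf|\le\kappa^{-1}\sqrt{\Gamma(u)\Gamma(f)}+CB\langle t\rangle^{-1/2}\mathbf 1_I.\tag{14}$$

Insert (14) into Lemma 4, and use Cauchy–Schwarz, (12), and $\Gamma(u)\le CB^2$. This gives

$$\mathcal G\Gamma(f)\le C\epsilon_0B\langle t\rangle^{-1/2}\big(\mathcal G\Gamma(f)\big)^{1/2}+C\epsilon_0^2\,\mathcal G\Gamma(f)+CB^2\langle t\rangle^{-1}.$$

Hence $\mathcal G\Gamma(f)\le CB^2\langle t\rangle^{-1}$.

All Gaussians in $\mathcal G$ and $\mathcal T$ have centers at least $t/2$ and variances at most $Ct$. Their total mass on $(-\infty,t/4+1]$ is thus at most $Ce^{-ct}$. From (12) and (14),

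$$\mathcal G|\mathcal Lf|\le C\kappa^{-1}B^2\langle t\rangle^{-1/2}+CBe^{-ct}.$$

For the same reason, replacing $f$ by $\dot u$ changes $\mathcal Tf$ and $(g_{v_0}*f)(t)$ by at most $CBe^{-ct}$. Moving the derivative onto the Gaussian and using $v_N\ge N$ gives $|\mathcal T\dot u|\le CS\langle t\rangle^{-1/2}$. For sufficiently large $\bar t$, statement 1) of Lemma 3 now yields

$$\langle t\rangle^{1/2}\|(g_{v_0}*\dot u)(t)\|_\infty\le3\eta B+CS+CB^2/\kappa .$$

For $t\le\bar t$, the left-hand side is at most $CS$, because $g_{v_0}*\dot u=g_{v_0}'*u$ and $u$ vanishes at negative times.

By (10), $\|\mathcal L\dot u\|_{1/2}\le C\delta+CB^2/\kappa$. Statement 2) of Lemma 5 therefore gives

$$Z\le4\eta B+CS+C\delta+CB^2/\kappa .$$

Together with (13), this implies $B\le C\delta+CB^2/\kappa\le C\delta+C\epsilon_0B$. The lemma follows for small $\epsilon_0$. ∎

**Proof of Theorem 1.** Let $0<\delta\le c\kappa$ with $c\le\epsilon_0/(2C_0)$. Multiply the initial disturbance by $\lambda\in[0,1]$, and define $B_\lambda$ as above, keeping $\delta$ fixed. Let $\mathcal S$ be the set of $\lambda$ for which $(w,\dot w)$ converges to $\mathbb R\mathbf 1\times\{0\}$ and $B_\lambda\le C_0\delta$. Clearly $0\in\mathcal S$.

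For each fixed network, the synchronization manifold is locally exponentially stable [1, SI, Lemma 1 and statement 2) of Lemma 2]. Thus the set of convergent $\lambda$ is open, convergence is locally uniformly exponential on it, and $B_\lambda$ is continuous on it. Near a point of $\mathcal S$ we therefore have $B_\lambda\le\epsilon_0\kappa$. Lemma 6 shows that $\mathcal S$ is open in $[0,1]$.

At a limit point of $\mathcal S$, continuous dependence on finite time intervals gives $B_\lambda\le C_0\delta$. For small $c$, this implies $\|w(t)\|_\infty\le C\delta\le\kappa/4$ for all $t\ge0$. The energy

$$\tfrac12\sum_iM_i\dot\theta_i^2-\sum_{\mathcal E}a_{ij}\cos(\theta_i-\theta_j)-\sum_i\omega_i\theta_i$$

has derivative $-\sum_iD_i\dot\theta_i^2$. By LaSalle's principle, the bounded trajectory approaches the set of equilibria with $\|w\|_\infty\le\kappa/4$.

In that box, all line angles are at most $\gamma+\kappa/2<\pi/2$. The sine is strictly increasing there, so $\sum_iD_iw_i\Phi_i(w)>0$ unless $w\in\mathbb R\mathbf 1$. Hence the trajectory converges to $\mathbb R\mathbf 1\times\{0\}$, and $\mathcal S$ is closed.

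It follows that $1\in\mathcal S$. The bound $B_1\le C_0\delta$, together with the estimates on $[0,1]$, gives all the assertions. ∎

## 4. Attraction Assessment for Specific Networks

### Acyclic Networks

**Proof of Corollary 1.** On a tree, the injections determine the line flows. The cohesive equilibrium therefore has largest line angle $\gamma=\arcsin\|L^\dagger\omega\|_{\mathcal E,\infty}$. Theorem 1 gives the lower bound.

Choose a line with angle $\gamma$. Rotate its two sides in opposite directions by $\pi/2-\gamma$, so that this angle becomes $\pi-\gamma$. All flows are unchanged, so we obtain an equilibrium outside $[\theta^*]$. Thus $\rho\le\pi/2-\gamma\le(\pi/2)\cos\gamma$. ∎

### Trees of Exponential Growth

We join two trees through a single node. Small oscillations make the root of the first tree drift, the second tree holds its root nearly fixed, and the joining node slips irreversibly. In this proof, constants depend only on $\mu$ and $\gamma$.

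**Proof of Theorem 2.** Choose a positive integer $p$ with $b=2^{1/p}<e^\mu$, and put $h(x)=\sin(\gamma+x)-\sin\gamma$.

*Step 1: a small drifting solution.* Consider the chain

$$M\ddot W_k+\dot W_k=b\,h(W_{k+1}-W_k)-h(W_k-W_{k-1})\tag{15}$$

with $W_{k+3}=W_k$. In the variables $x_k=W_{k+1}-W_k$ and $\dot W_k$, where $x_0+x_1+x_2=0$, this is a five-dimensional system. Its eigenvalues at the origin are $-1/M$ and the roots of

$$Ms^2+s+\cos\gamma\Big[\tfrac32(b+1)\pm\tfrac{\sqrt3}2\,\mathrm i\,(b-1)\Big]=0 .$$

At $M_*=2(b+1)/((b-1)^2\cos\gamma)$, exactly one simple conjugate pair lies on the imaginary axis. It crosses transversally, since $ds/dM=-s^2/(2Ms+1)$ has positive real part there.

By the Hopf bifurcation theorem, for every small $\varepsilon\in(0,\gamma)$ there are $M\in[M_*/2,2M_*]$ and a nonconstant periodic orbit with $|x_k|,|\dot W_k|\le\varepsilon$. On this orbit $x\not\equiv0$, since otherwise the velocities would decay. Normalize $W_0(0)=0$, so that $|W_k(0)|\le\varepsilon$ for all $k$.

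The mean $\bar W=(W_0+W_1+W_2)/3$ satisfies

$$M\ddot{\bar W}+\dot{\bar W}=\frac{b-1}3\sum_{k=0}^2h(x_k).$$

The function $h$ is strictly concave on $[-\varepsilon,\varepsilon]$, so the right-hand side is nonpositive and not identically zero. Averaging over a period shows that $W_0(t)\to-\infty$.

*Step 2: the network.* Take two rooted trees with levels $0,\dots,k_*$. Level $k$ has $n_k=2^{\lfloor k/p\rfloor}$ nodes, all with the same number of children. Give each node at level $k$ the damping $b^k/n_k\in[1,2)$, and for $k\ge1$ give the edge to its parent the same value as its weight.

In the first tree, each inertia is $M$ times the damping. The second tree consists of first-order nodes. Join both roots, by edges of a small weight $a$, to one more first-order node with damping one.

Let $\theta^*$ equal $k\gamma$ on level $k$ of the first tree, zero at the joining node, and $-\gamma$ on the second tree. Define $\omega$ so that $\theta^*$ is an equilibrium. Then $\|L^\dagger\omega\|_{\mathcal E,\infty}=\sin\gamma$. Degrees are at most three, and balls of radius $r$ contain at most $4(r+1)^2b^r\le C_\mu e^{\mu r}$ nodes.

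We will choose $a$ first, then $\varepsilon\le a$, and finally $k_*$. In particular, $\Lambda$ does not depend on $\varepsilon$.

Start level $k$ of the first tree with deviation $(W_k(0),\dot W_k(0))$, and leave all other nodes undisturbed. This disturbance has size at most $\varepsilon$. By symmetry, the deviations stay constant on each level. Call them $w_k$ in the first tree, $y_k$ in the second, and $z$ at the joining node. Then

$$\dot z=a\big[\sin\gamma-\sin(\gamma+z-y_0)-\sin(z-w_0)\big].\tag{16}$$

The $w_k$ obey (15) at interior levels. At the root, the last term of (15) is replaced by $F(t)=a\sin(z-w_0)$. At level $k_*$, the first term on the right is absent.

*Step 3: the first root drifts.* Let $\tilde w$ solve the half-infinite chain $k\ge0$ with the same root force $F(t)$ and initial data $(W(0),\dot W(0))$. The difference $e=\tilde w-W$ starts from rest. In the space with norm $\|e\|^2=\sum_kb^ke_k^2$, it solves

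$$M\ddot e+\dot e+A_0e=\mathcal R,\qquad \|\mathcal R\|\le C(\varepsilon+\|e\|)\|e\|+a+\varepsilon .$$

Here $A_0$ is the bounded self-adjoint operator with quadratic form

$$\cos\gamma\sum_{k\ge0}b^{k+1}(e_{k+1}-e_k)^2\ \ge\ \cos\gamma\,(\sqrt b-1)^2\|e\|^2 .$$

The lower bound is the triangle inequality applied to the sequence $b^{k/2}e_k$ and its shift. The linear equation is therefore exponentially stable, uniformly for $M\in[M_*/2,2M_*]$. For small $a$, Duhamel's formula and continuity give $\|e(t)\|\le Ca$ for all $t\geq0$.

On any fixed interval $[0,T_1]$, iterating the nearest-neighbor Lipschitz bound from level $k_*$ gives $|w_0-\tilde w_0|\le C(T_1)(CT_1)^{k_*}/k_*!$, uniformly in $F$. Thus, for large $k_*$,

$$|w_0(t)-W_0(t)|\le Ca\qquad(0\le t\le T_1).\tag{17}$$

*Step 4: the second root is held.* Define the flows $P_0=a\,h(z-y_0)$, $P_{k_*+1}=0$, and $P_k=b^k\sin(y_{k-1}-y_k)$ for $1\le k\le k_*$. Then $b^k\dot y_k=P_k-P_{k+1}$, and for $1\le k\le k_*$,

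$$\dot P_k=\cos(y_{k-1}-y_k)\big[b(P_{k-1}-P_k)+(P_{k+1}-P_k)\big].$$

Since $|P_0|\le2a<1$, the maximum principle gives $|P_k|\le2a$ and keeps all these cosines positive. Consequently, for all $t\geq 0$,

$$|y_0-y_{k_*}|\le\frac{\pi a}{b-1},\qquad |\dot y_{k_*}|\le2ab^{-k_*}.\tag{18}$$

*Step 5: an irreversible slip.* Put $\psi=\gamma+z-y_{k_*}$, so that $\psi(0)=\gamma$. Whenever $\psi\equiv-\pi/2\pmod{2\pi}$, equations (16) and (18) give

$$\dot\psi\ge a\Big(\sin\gamma-\frac{\pi a}{b-1}-2b^{-k_*}\Big)>0$$

for small $a$ and large $k_*$. So $\psi$ never crosses these values downward.

Let $T_0$ be the first time at which $W_0=-\pi-\gamma$, and put $T_1=T_0+\sin\gamma/(4\varepsilon)$. On $[T_0,T_1]$, we have $|W_0+\pi+\gamma|\le\frac14\sin\gamma$. For small $a$ and large $k_*$, estimates (17) and (18) give, on this interval,

$$|\sin(\gamma+z-y_0)+\sin(z-w_0)|\le|y_0|+|w_0+\pi+\gamma|\le\tfrac12\sin\gamma .$$

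By (16), $z$ increases by at least $a\sin^2\gamma/(8\varepsilon)$, which exceeds $3\pi$ for small $\varepsilon$. Meanwhile $y_{k_*}$ changes by less than $\pi$ if $k_*$ is large. Hence $\psi(T_1)>3\pi/2$, and $\psi>3\pi/2$ at all later times. Convergence to the line $\theta^*+\mathbb R\mathbf 1$ would require $\psi\to\gamma$, so this trajectory does not converge to that line.

The distinct real lifts of $[\theta^*]$ have disjoint open regions of attraction. The box of disturbances of size at most $\varepsilon$ is connected. If it were contained in the union of these regions, it would lie in the one containing its center, and the trajectory above rules this out. Therefore some state in the box does not converge to $[\theta^*]$ on the torus, and $\rho\le\varepsilon$. ∎
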